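# Online Learning for Opportunistic Access over Arbitrarily Time-Varying Markovian Channels: A Sharp Threshold and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secondary user senses one of $N$ identical two-state Markov channels in each of $n$ slots. We let the unknown transition matrix change arbitrarily from slot to slot, and measure regret against the optimal policy that knows every matrix in advance. Suppose that the correlation $p_{11}-p_{01}$ stays at or above $-\rho$ and changes sign at most $K$ times. If $\rho+\rho^3+\dots+\rho^{2N-5}\le1$, the minimax regret for fixed $N$ is $\tilde\Theta(\sqrt{(K+1)n})$. It is attained without knowledge of $K$, with no variation budget and no mixing assumption. If the inequality fails, the minimax regret is linear, even for $K=0$. When the sign is constant and a separation condition holds, the regret drops to $\mathcal O(\log n)$. We also examine the $\Omega(\log n)$ lower bound conjectured by Dai, Gai and Krishnamachari for stationary channels. A policy that relies on stationarity can beat it, but a policy that tolerates time variation cannot.**

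***Index Terms*—Restless Multi-Armed Bandit; Strict Regret; Non-Stationary Channels; Myopic Policy**

## I. Introduction

In opportunistic spectrum access, a secondary user senses one channel per slot and transmits if that channel is free. When occupancy is Markovian, each observation also carries information about later slots, and channel selection becomes a partially observed restless multi-armed bandit (RMAB). Learning guarantees for this problem usually fix the transition matrix, although primary traffic need not be stationary. This paper asks how much stationarity a learner needs when the channels are homogeneous.

Bayesian Homogeneous Case: For a known matrix, Zhao, Krishnamachari and Liu [2] showed that the myopic policy depends only on the sign of $p_{11}-p_{01}$. They observed that it therefore tracks any variation that preserves this sign. The policy is optimal for positive correlation and for $N\le3$, but can fail for $N=4$ [3]. Conditions on $p_{01}-p_{11}$ that restore optimality were asked for in [2]. Sufficient conditions in related models appear in [5], [6].

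Non-Bayesian Stationary Case: *Strict regret* compares a learner with the optimal model-aware policy. Dai, Gai and Krishnamachari [1] obtained $\mathcal O(\log n)$ strict regret when $N\le3$ or $p_{11}\ge p_{01}$, improving on [7]; see also [8]. They conjectured that this order is optimal. For general arms, $\tilde{\mathcal O}(\sqrt n)$ regret is attainable [9], and logarithmic bounds hold under further assumptions [10]. Barak *et al.* [11] obtain logarithmic regret against a myopic benchmark. In all of these works the matrices are constant.

Non-Bayesian Non-Stationary Case: Existing RMAB bounds grow with the total variation of the matrices [13], [14], as in [12], or with the number of stationary segments [15]. They are vacuous if the matrix moves by a constant amount in every slot. More is known for bandits without state. Regret can adapt to the number of changes [16], and even to the number of changes of the best arm [17], [18]. It can be logarithmic when the means move but their gaps are fixed [19]. These results do not cover channel sensing, where an action affects future information and the benchmark plans ahead.

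Contribution:

- We find the exact range of correlations in which sublinear strict regret is possible under arbitrary time variation (Theorems 1 and 3).
- Within this range we determine the minimax regret, up to logarithmic factors and the dependence on $N$. The only non-stationarity that matters is the number of sign changes.
- We extend the logarithmic guarantee of [1] to matrices that change in every slot, and to any number of negatively correlated channels within the range (Theorem 2).
- We prove the lower bound conjectured in [1] for policies that tolerate time variation (Theorem 4). The proof constructs time-varying channels of the opposite sign that reproduce exactly what an optimal user observes. Proposition 2 shows that the robustness hypothesis cannot be dropped.
- The threshold rests on a new optimality condition for the myopic policy (Proposition 1), of the kind requested in [2].

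## II. System Model

### A. Time-Varying Two-State RMAB Problem

There are $N\ge2$ independent channels and $n\ge2$ slots. Channel $i$ has state $S_i(t)\in\{0,1\}$, with an arbitrary initial distribution. Between slots $t$ and $t+1$, a step we call *round* $t$, every channel moves according to

$$\mathbf P_t=\begin{bmatrix}p_{00}(t)&p_{01}(t)\\p_{10}(t)&p_{11}(t)\end{bmatrix}.$$

Write $\lambda_t=p_{11}(t)-p_{01}(t)$ and $\tau_t(x)=p_{01}(t)+\lambda_tx$. Let $\alpha_t$ be the smallest entry of $\mathbf P_t$. The matrices and the initial distribution are fixed in advance and unknown to the user.

In slot $t$ the user selects a channel $a_t$, and observes and earns $Y_t=S_{a_t}(t)$. The regret of a policy $\pi$ is

$$r^\pi(n)=\max_{\pi'}\mathbb E^{\pi'}\Big\{\sum_{t=1}^nY_t\Big\}-\mathbb E^{\pi}\Big\{\sum_{t=1}^nY_t\Big\}.$$

The maximizing policy, called the genie, also senses one channel per slot. It knows the initial distribution and all the matrices, including future ones.

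For $\rho\in(0,1]$ and $0\le K<n$, let $\mathcal M(\rho,K)$ be the class of instances with the following two properties.

- $\lambda_t\ge-\rho$ for every $t$.
- The set $\{1,\dots,n\}$ splits into at most $K+1$ intervals, called *phases*. Each phase has a sign $\sigma\in\{+,-\}$ such that $\sigma\lambda_t\ge0$ throughout it.

We write $\sigma_t$ for the sign of the phase containing $t$. An instance is *$(\Delta,L)$-separated* if any $L$ consecutive rounds after the first include one with $|\lambda_t|\alpha_{t-1}\ge\Delta$. A constant matrix with smallest entry $\alpha$ is $(\alpha|\lambda|,1)$-separated.

### B. Myopic Policy

For each sign $\sigma$, keep an ordered list $\mathcal L^\sigma$ of the channels. After every observation, update it as follows.

1. Move the sensed channel to the front if its state was 1, and to the back if its state was 0.
2. If $\sigma=-$, reverse the list.

Policy $\pi_\sigma$ always senses the front of $\mathcal L^\sigma$. Thus $\pi_+$ stays on a channel exactly when it sees 1, and $\pi_-$ stays exactly when it sees 0. If $\sigma\lambda_t\ge0$, a list sorted by decreasing belief (conditional probability of state 1) remains sorted. Hence $\pi_\sigma$, started from a sorted list, is the myopic policy [2].

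Put $f_m=f_m(\rho)=\rho+\rho^3+\dots+\rho^{2m-1}$, with $f_0=0$. The condition that governs our results is

$$f_{N-2}(\rho)\le1.\tag{1}$$

Table I: Largest $\rho$ Satisfying (1)

| $N$ | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho$ | 1 | 1 | 0.682 | 0.637 | 0.624 | $(\sqrt5-1)/2$ |

*Proposition 1:* Under (1), the myopic policy is optimal on every instance in $\mathcal M(\rho,0)$.

*Proof:* This is part of Lemma 2 below. □

*Remark 1:* In particular, for a constant matrix with $p_{01}-p_{11}\le(\sqrt5-1)/2$, myopic sensing is optimal for all $N$, all horizons and all initial beliefs. We will show that (1) is sharp for time-varying matrices. We do not claim that it is sharp for constant ones.

## III. Sensing Policies for Time-Varying Two-State RMAB

The policy of [1] compares estimates of $p_{11}$ and $p_{01}$ collected at different times. Such a comparison can have the wrong sign when the matrix varies. We use a randomized comparison within a single round.

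To *probe* in round $t$, draw a uniform $\xi_t\in\{\pm1\}$. If $\xi_t=1$, set $a_{t+1}=a_t$. Otherwise choose $a_{t+1}$ uniformly among the other channels. Record the score

$$Z_t=\xi_t(2Y_t-1)(2Y_{t+1}-1)\in\{\pm1\}.$$

A *block* is a dyadic interval $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,n-1\}$. Let $\beta=\sqrt{8\ln n}$. At its last round, a block $J$ raises an *alarm of sign $s$* if all its rounds were probes made since the previous alarm, and

$$s\sum_{t\in J}Z_t>\beta\sqrt{|J|}.$$

**Algorithm 1** Randomized Sign Tracking (RST)

1: Order both lists arbitrarily. Set $\hat\sigma=+$, $k=1$, $d=0$. Sense any channel.
2: **for** $t=1,\dots,n-1$ **do**
3: &emsp;Update $\mathcal L^+$ and $\mathcal L^-$ using $(a_t,Y_t)$.
4: &emsp;Independently *activate* each block $J$ starting at $t$, with probability $p_J=\min\{1,\sqrt{k|J|/n}\}$.
5: &emsp;For each block just activated, set $d\leftarrow\max\{d,\max J\}$.
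6: &emsp;If $t\le d$, probe. Otherwise let $a_{t+1}$ be the front of $\mathcal L^{\hat\sigma}$.
7: &emsp;If an alarm is raised, set $d\leftarrow t$.
8: &emsp;If an alarm of sign $-\hat\sigma$ is raised, set $\hat\sigma\leftarrow-\hat\sigma$ and $k\leftarrow k+1$.
9: **end for**

When the sign never changes, a simpler policy suffices. *Probe-then-Commit* (PTC) maintains both lists and probes in every round until the first alarm. From then on it senses the front of the list that has the sign of that alarm.

*Remark 2:* Neither policy uses $K$, $\rho$, $\Delta$ or $L$, and each needs $\mathcal O(N+\log n)$ operations per slot. The random multi-scale exploration in RST is adapted from [16], [17].

## IV. Regret Analysis

Throughout this section, $C$ denotes an absolute constant.

*Theorem 1:* Under (1), on every instance in $\mathcal M(\rho,K)$,

$$r^{\rm RST}(n)\le CN^2\sqrt{(K+1)n}\,(\ln n)^{3/2}.$$

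*Theorem 2:* Under (1), on every instance in $\mathcal M(\rho,0)$, we have $r^{\rm PTC}(n)\le CN^2\sqrt{n\ln n}$. If the instance is $(\Delta,L)$-separated, then also

$$r^{\rm PTC}(n)\le CN^2L\,\frac{\ln n}{\Delta}.$$

The proofs use one standard fact and three lemmas.

*Fact 1:* (Azuma–Hoeffding) If $X_1,\dots,X_m$ are martingale differences, each conditionally supported on an interval of length 2, then $\mathbb P\{\sum_iX_i\ge b\sqrt m\}\le e^{-b^2/2}$ for $b\ge0$.

Assume (1), and fix a phase $[s,e]$ of sign $\sigma$. For $x\in\{0,1\}^N$, let $W_t(x)$ be the expected reward of $\pi_\sigma$ in slots $t,\dots,e$ when the states in slot $t$, read in list order, are $x$. Extend $W_t$ to $[0,1]^N$ by averaging over independent bits, so that it is affine in each coordinate.

Set $U_e=0$. For $t<e$, set

$$U_t(x)=\begin{cases}W_{t+1}(\tau_t(x_1),\dots,\tau_t(x_N)),&\sigma=+,\\W_{t+1}(\tau_t(x_N),\dots,\tau_t(x_1)),&\sigma=-.\end{cases}\tag{2}$$

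Below, $u,v,w$ denote possibly empty binary strings of compatible lengths. The list rule gives

$$W_t(1,v)=1+U_t(1,v),\qquad W_t(0,v)=U_t(v,0).\tag{3}$$

Every function $F$ that is affine in each coordinate satisfies

$$F(u,a,w,b,v)-F(u,b,w,a,v)=(a-b)\,[F(u,1,w,0,v)-F(u,0,w,1,v)].\tag{4}$$

Let $\theta_t=p_{00}(t)$ if $\sigma=+$, and $\theta_t=f_{N-2}$ if $\sigma=-$. In both cases $\theta_t\le1$.

*Lemma 1:* For $t\in[s,e]$:

(a) $0\le F(u,1,0,v)-F(u,0,1,v)\le1$ for $F=U_t$ and for $F=W_t$;

(b) $U_t(1,u,v,0)-U_t(1,u,0,v)\le\theta_t$.

*Proof:* We use induction in the order $U_e,W_e,U_{e-1},W_{e-1},\dots$. All claims about $U_e$ are trivial. Note that (a) implies that moving a 1 forward, or a 0 backward, cannot decrease $F$.

By (2) and (4), the difference in (a) for $U_t$ equals $|\lambda_t|$ times an average of such differences for $W_{t+1}$. This gives (a) for $U_t$.

For $W_t$ with $u$ nonempty, (3) turns the difference into one of the same form for $U_t$. With $u$ empty, the difference is $1+U_t(1,0,v)-U_t(1,v,0)$. This lies in $[0,1]$ by (a) and (b) for $U_t$.

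It remains to obtain (b). For each sign we carry an additional claim through the induction.

*Positive sign.* The claim is

$$U_t(v,0)-U_t(0,v)\le p_{00}(t),\qquad W_t(v,0)-W_t(0,v)\le1.\tag{5}$$

The first difference is an average of $W_{t+1}(v',b)-W_{t+1}(b,v')$, where $b=0$ with probability $p_{00}(t)$. These terms are at most 1 when $b=0$. They are at most 0 when $b=1$, by (a).

By (3), the second difference equals 1 if $v$ starts with 1. If $v=(0,v')$, it equals $U_t(v',0,0)-U_t(0,v',0)\le1$. This proves (5). Part (b) follows because $U_t(1,u,0,v)\ge U_t(0,1,u,v)$.

*Negative sign.* Define

$$H_F(u;w;v)=[F(u,1,w,v)-F(u,w,1,v)]+[F(u,w,0,v)-F(u,0,w,v)].$$

Both brackets are nonnegative when $F$ satisfies (a), and $H_F=0$ when $w$ is empty. For $1\le m=|w|\le N-2$, the claim is

$$H_{U_t}(u;w;v)\le\begin{cases}\rho f_m,&v\ne\emptyset,\\f_m,&v=\emptyset,\end{cases}\qquad H_{W_t}(u;w;v)\le\begin{cases}f_m,&u\ne\emptyset,\\1+\rho f_{m-1},&u=\emptyset.\end{cases}\tag{6}$$

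The quantity $H_F$ is the slope of $F$ in an entry placed before $w$, minus its slope in an entry placed after $w$. In (2), each slope is multiplied by $\lambda_t\le0$, and the reversal exchanges the two places. Hence $H_{U_t}(u;w;v)$ equals $|\lambda_t|$ times an average of values $H_{W_{t+1}}(v';w';u')$ with $|v'|=|v|$ and $|w'|=m$. Since $\rho(1+\rho f_{m-1})=f_m$, the bound on $H_{U_t}$ follows.

For $W_t$ with a nonempty prefix, (3) gives

$$H_{W_t}(1,u;w;v)=H_{U_t}(1,u;w;v),\qquad H_{W_t}(0,u;w;v)=H_{U_t}(u;w;v,0).$$

Both are at most $f_m$.

Now let the prefix be empty. Then $v$ is nonempty, since $m\le N-2$. If $w=(1,w')$, then (3) and (a) give

$$\begin{aligned}H_{W_t}(\emptyset;w;v)&=1+U_t(1,1,w',v)-U_t(1,w',1,v)+U_t(1,w',0,v)-U_t(1,w',v,0)\\&\le1+H_{U_t}(1;w';v).\end{aligned}$$

If $w=(0,w')$, they give

$$\begin{aligned}H_{W_t}(\emptyset;w;v)&=1+U_t(1,0,w',v)-U_t(w',1,v,0)+U_t(w',0,v,0)-U_t(0,w',v,0)\\&\le1+H_{U_t}(\emptyset;w';v,0).\end{aligned}$$

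In each case the new suffix is nonempty, so the right side is at most $1+\rho f_{m-1}$. This proves (6).

Finally, the difference in (b) is at most $H_{U_t}(1,u;v;\emptyset)\le f_{N-2}$. □

*Remark 3:* The functions $W_t$, identity (4) and the argument for the positive sign follow [3], [4]. The new ingredient is $H_F$. It contracts by $|\lambda_t|$ in each round, and it can gain a unit of reward only in alternate slots. This is the source of the odd powers in (1).

*Lemma 2:* Let $x_1\ge\dots\ge x_N$ be the beliefs in slot $t\in[s,e]$. Let $x^{(j)}$ be $x$ with its $j$th entry moved to the front. The optimal expected reward in slots $t,\dots,e$ is $W_t(x)$. Sensing the $j$th channel and then acting optimally earns $W_t(x^{(j)})$, and

$$W_t(x)-W_t(x^{(j)})\ge(1-\theta_t)(x_1-x_j).\tag{7}$$

*Proof:* The vectors $x^{(i)}$ and $x^{(i+1)}$ differ by an exchange of positions $1$ and $i+1$. By (4), $W_t(x^{(i)})-W_t(x^{(i+1)})$ is $x_i-x_{i+1}$ times an average of terms

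$$1+U_t(1,w,0,v)-U_t(w,1,v,0)\ \ge\ 1+U_t(1,w,0,v)-U_t(1,w,v,0)\ \ge\ 1-\theta_t.$$

Summing over $i<j$ gives (7). Whichever channel is sensed, the updated list is sorted by belief. The remaining assertions therefore follow from (7) by backward induction. □

The next lemma bounds the cost of a mistake by a quantity that the user cannot influence. Define

$$g_t=|\lambda_t|\cdot\mathbb I\{S_1(t),\dots,S_N(t)\text{ are not all equal}\}.$$

*Lemma 3:* Under (1), on every instance in $\mathcal M(\rho,K)$, any policy satisfies

$$r^\pi(n)\le\frac{(K+1)N^2}{4}+(N-1)\,\mathbb E\sum_{t<n}g_t\,\mathbb I\{a_{t+1}\text{ is not the front of }\mathcal L^{\sigma_t}\}.$$

Here the lists are updated with the policy's own observations through slot $t$.

*Proof:* Fix a phase $[s,e]$ of sign $\sigma$. Let $X_t$ be the states in slot $t$, in the order that $\mathcal L^\sigma$ has before that slot. Let $X'_t$ be $X_t$ with the sensed channel moved to the front.

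Given the states and actions through slot $t$, the conditional mean of $Y_t+W_{t+1}(X_{t+1})$ is $W_t(X'_t)$, where $W_{e+1}=0$. Therefore

$$\mathbb E\sum_{t=s}^eY_t=\mathbb EW_s(X'_s)-\sum_{t=s}^{e-1}\mathbb E\{W_{t+1}(X_{t+1})-W_{t+1}(X'_{t+1})\}.$$

Condition the $t$th term on the states and actions through slot $t$, and on $a_{t+1}$. This replaces the entries of $X_{t+1}$ by the numbers $\tau_t(S_i(t))$, any two of which differ by at most $g_t$. The term vanishes if the front channel is sensed. Otherwise at most $N-1$ adjacent exchanges are involved, and the term is at most $(N-1)g_t$ by (4) and Lemma 1(a).

By Lemma 2, even a genie that is told all states in slot $s$ earns at most $\mathbb EW_s(X_s^\downarrow)$ in the phase, where $X_s^\downarrow$ is the sorted state vector. A binary vector can be sorted by at most $N^2/4$ adjacent exchanges. Hence $W_s(X^\downarrow_s)-W_s(X'_s)\le N^2/4$. Summing over the phases completes the proof. □

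*Proof of Theorem 1:* The accounting for undetected changes adapts the method of [17]. Write $G(I)=\sum_{t\in I}g_t$, $B=2(N-1)\beta$ and $q=1+\log_2n$. By Lemma 3, it suffices to bound the expected sum of $g_t$ over two sets of rounds: the probes, and the rounds with $\hat\sigma\ne\sigma_t$.

Any interval $I$ of rounds is the disjoint union of its maximal blocks, with at most two of each length. These blocks satisfy

$$\sum_J\sqrt{|J|}\le7\sqrt{|I|}.\tag{8}$$

*Step 1: Alarms.* Condition on all states through slot $t$ and on all randomization up to the decision to probe in round $t$. The score of that probe has conditional mean

$$m_t=\lambda_t\,\frac{|\{i:S_i(t)\ne Y_t\}|}{N-1},\qquad\text{so}\qquad\sigma_tm_t\ge\frac{g_t}{N-1}.\tag{9}$$

Let $E$ be the event that, for every block $J$, the sum of $Z_t-m_t$ over the probes in $J$ has absolute value at most $\beta\sqrt{|J|}$. There are fewer than $2n$ blocks, so Fact 1 gives $\mathbb P\{E^c\}\le4n^{-3}$. The event $E^c$ contributes at most 1 to the expected sum of $g_t$.

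On $E$, a block that raises an alarm of sign $s$ contains a round with $\sigma_t=s$. Call the rounds that share a value of $k$ an *episode*. Each completed episode contains a round whose sign is opposite to that episode's $\hat\sigma$. Since $\hat\sigma$ alternates, there are at most $K+2$ episodes on $E$.

A *run* is a maximal interval of probes with no alarm before its last round. A block $J$ is *heavy* if it lies within one phase and $G(J)>B\sqrt{|J|}$. On $E$, by (9), a heavy block contained in a run raises an alarm with the sign of its phase.

*Step 2: Cost of probing.* Let $I$ be a nonempty intersection of a run and a phase. On $E$, the interval $I$ without its last round contains no heavy block. By (8),

$$G(I)\le1+7B\sqrt{|I|}\le8B\sqrt{|I|}.\tag{10}$$

Runs that cross a phase boundary produce at most $2K$ such intervals. For these, $\sum\sqrt{|I|}\le\sqrt{2Kn}$.

Every other run is covered by the blocks activated during it. The square root of its length is thus at most the sum of $\sqrt{|J|}$ over those blocks. Over all blocks activated while $k\le K+2$, this sum has expectation at most

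$$\sum_J\sqrt{|J|}\sqrt{(K+2)|J|/n}\le q\sqrt{(K+2)n}.$$

Hence probes contribute $\mathcal O(Bq\sqrt{(K+1)n})$.

*Step 3: Cost of holding the wrong sign.* Call a block *critical* if it is heavy and $\hat\sigma\ne\sigma_t$ at its first round. Let $k_J$ be the value of $k$ at that round.

On $E$, if a critical block $J$ is activated, then episode $k_J$ ends inside $J$. To see this, note that the rounds of $J$ are probes until an alarm occurs. An alarm before the last round of $J$ comes from a sub-block of $J$, because blocks are nested or disjoint. It therefore has sign $-\hat\sigma$. If there is no such alarm, then $J$ lies in a run and itself raises an alarm of sign $-\hat\sigma$.

It follows that the activated critical blocks of an episode all contain its last round. There is at most one of each length, and hence at most $q$ in total.

On $E$, the rounds with $\hat\sigma\ne\sigma_t$ form at most $2K+2$ intervals $I$, each the intersection of an episode and a phase. Split $I$ into maximal blocks, and keep halving any piece that is heavy. The process stops, since singletons are not heavy. Each final piece is either a maximal block or one half of a heavy block, so

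$$G(I)\le7B\sqrt{|I|}+\sqrt2B\sum_{\text{heavy }J\subseteq I}\sqrt{|J|}.$$

All blocks in this sum are critical. Those with $p_J=1$ are activated, so they have distinct lengths and contribute at most $3.5\sqrt{|I|}$ to the sum. For the others, $\sqrt{|J|}=p_J\sqrt{n/k_J}$. Summing over $I$ gives, on $E$,

$$\sum_IG(I)\le12B\sqrt{(2K+2)n}+\sqrt2B\sum_{J\text{ critical},\ k_J\le K+2}p_J\sqrt{n/k_J}.$$

The channel states do not depend on the user's randomization. Condition on their entire trajectory and on all randomization before the first round of $J$. This determines $k_J$ and whether $J$ is critical, and $J$ is still activated with probability $p_J$. We may therefore replace $p_J$ in the last sum by the indicator of activation without changing its expectation. That expectation is at most

$$q\sum_{k=1}^{K+2}\sqrt{n/k}+2n^{3/2}\,\mathbb P\{E^c\}\le2q\sqrt{(K+2)n}+8.$$

These rounds thus also contribute $\mathcal O(Bq\sqrt{(K+1)n})$. Lemma 3 and the inequality $K+1\le n$ give the theorem. □

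*Proof of Theorem 2:* Let $T\le n$ be the number of probes, and define $E$ as above. On $E$, the first alarm has the correct sign, and (10) applies to the only run. Lemma 3 gives

$$r^{\rm PTC}(n)\le N^2/4+(N-1)\big(8B\,\mathbb E\sqrt T+1\big).$$

This proves the first bound.

For $t\ge2$, given the user's history through slot $t$, each unsensed channel is in either state with probability at least $\alpha_{t-1}$. By (9), the conditional mean of $\sigma_tZ_t$ given this history is at least $|\lambda_t|\alpha_{t-1}$.

Let $\ell$ be the smallest power of two exceeding $(4L\beta/\Delta)^2$. If $\ell\ge n$, then $T\le\ell$. Otherwise, consider probing in all of the first $\ell$ rounds. The conditional means are nonnegative and sum to at least

$$\Delta\lfloor(\ell-1)/L\rfloor\ge\frac{\Delta\ell}{2L}>2\beta\sqrt\ell.$$

By Fact 1, $\mathbb P\{T>\ell\}\le n^{-4}$. Hence $\mathbb E\sqrt T\le4\sqrt2L\beta/\Delta+1$, which proves the second bound. □

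*Remark 4:* The proofs allow the genie to see the initial states, so the bounds add over restarts. Knowledge of $n$ can therefore be removed by restarting RST with horizons $2^i$, and PTC with horizons $2^{2^i}$. By conditioning, the bounds also cover matrices driven by an exogenous hidden process whose sample paths lie in the stated classes. Such channels can be mutually dependent and non-Markovian.

## V. Lower Bounds

### A. Sharpness of the Rate and the Threshold

*Theorem 3:* Let $\pi$ be any policy.

(a) If $n\ge2(K+1)$, some instance in $\mathcal M(\rho,K)$ has $r^\pi(n)\ge\rho\sqrt{(K+1)n}/64$.

(b) If (1) fails, some instance with $-\rho\le\lambda_t\le0$ for all $t$ has $r^\pi(n)\ge c\lfloor n/(2N-3)\rfloor$. Here $c>0$ depends only on $N$ and $\rho$.

*Proof:* A matrix with equal rows has $\lambda_t=0$ and erases all earlier information. We use such matrices to separate groups of slots and to fill unused slots. The regret is then the sum of the regrets of the groups.

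(a) Take $K+1$ phases, each made of $\ell=\lfloor n/(2K+2)\rfloor$ pairs of slots. Give them independent uniform signs $\sigma$. In the first slot of a pair, the states are independent fair bits. Within the pair, a channel keeps its state with probability $(1+\sigma\varepsilon)/2$, where $\varepsilon=\rho/(4\sqrt\ell)$.

A wrong choice between staying and switching costs $\varepsilon/2$. Up to the end of a phase, the Kullback–Leibler divergence between the histories under its two possible signs is at most $4\varepsilon^2\ell\le1/4$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$. The average regret is at least $(K+1)\ell\varepsilon/8$, which gives (a).

(b) Here $N\ge4$. Put $h=2N-5$, and use groups of slots numbered $-1,0,\dots,h$. Call a channel *marked* if its state is 1 in an odd slot or 0 in an even slot. In slot $-1$, the channels are marked independently with a small probability $\varepsilon$.

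In a *fading* round, unmarked channels stay unmarked, and each mark survives with probability $\rho$. Such a round has $\lambda_t=-\rho$. The round from $-1$ to $0$ is always fading. Each group is independently given one of two equally likely types.

- Type A: all channels are unmarked from slot 1 on, so these rounds have $\lambda_t=0$.
- Type B: all remaining rounds are fading.

With probability $1-\varepsilon$, the channel sensed in slot $-1$ is unmarked. Consider this event. In slot 0 that channel is certainly free, and each of the others is marked independently with probability $\varepsilon'=\rho\varepsilon$. Under type A, switching in slot 0 loses $\varepsilon'$. We show that under type B, staying loses a positive amount.

Take a deterministic policy for slots $0,\dots,h$. When no channel is marked, it senses a fixed sequence of channels and earns $N-2$. Suppose that only channel $j$ is marked in slot 0, and that this sequence first visits $j$ in slot $k$. The expected extra reward is at most

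$$c_k=\sum_{k\le l\le h,\ l\text{ odd}}\rho^l\;-\;\rho^k\,\mathbb I\{k\text{ even}\}.$$

If the sequence never visits $j$, the extra reward is zero.

Let $A$ be the set of first-visit slots of the $N-1$ uncertain channels. The expected reward of the policy is at most

$$N-2+\varepsilon'\sum_{k\in A}c_k+\mathcal O(\varepsilon^2),$$

where the implied constant depends only on $N$. This value is attained, up to $\mathcal O(\varepsilon^2)$, for every set $A\subseteq\{0,\dots,h\}$ with $|A|\le N-1$. To attain it, visit a new uncertain channel in each slot of $A$, and the known unmarked channel in other slots. Once a mark is found, use that channel in odd slots and the known unmarked channel in even slots.

For even $k$, we have $c_k=\rho^k(f_{N-2-k/2}-1)$. Since (1) fails, $c_0>0$, and $c_0>c_k$ for every even $k\ge2$.

A policy that stays in slot 0 has $0\notin A$. There are only $N-2$ odd slots in $\{0,\dots,h\}$. So either $|A|<N-1$ and we can add 0 to $A$, or $A$ contains an even slot that we can replace by 0. Either change increases $\sum_Ac_k$ by at least some $c'=c'(N,\rho)>0$. For a sufficiently small fixed $\varepsilon$, staying therefore loses at least $c'\varepsilon'/2$.

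The user's decision in slot 0 is independent of the type of the group. Each group thus contributes a positive constant to the average regret, which gives (b). □

### B. The Conjectured Logarithmic Bound

Fix a constant matrix $\mathbf P$ with smallest entry $\alpha>0$ and correlation $\lambda\ne0$ of sign $\sigma$. Start the channels in the stationary distribution. Let $\theta=p_{00}$ if $\lambda>0$, and $\theta=f_{N-2}(|\lambda|)$ if $\lambda<0$. Assume $\theta<1$. This holds automatically when $N\le3$ or $\lambda>0$, which is the range treated in [1].

*Theorem 4:* Let $a\in[0,1)$. Suppose that, for each $\Delta>0$, the worst-case regret of $\pi$ over the $(\Delta,2)$-separated instances in $\mathcal M(1/2,0)$ is $\mathcal O(n^a)$. Then on the stationary instance $\mathbf P$,

$$\liminf_{n\to\infty}\frac{r^\pi(n)}{\ln n}\ \ge\ \frac{(1-a)(1-\theta)\,\alpha(1-\alpha)(1-|\lambda|)^2}{|\lambda|}.$$

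*Remark 5:* PTC satisfies the hypothesis, and its regret on $\mathbf P$ is $\mathcal O(N^2\ln n/(\alpha|\lambda|))$. It is therefore order-optimal among such policies. For fixed $N$ and $\alpha$ bounded away from zero, the two bounds also agree in their $1/|\lambda|$ dependence as $\lambda\to0$.

*Fact 2:* (Bretagnolle–Huber; see [21, Theorem 14.2]) For probability measures $\mathbb P,\mathbb Q$ and any event $A$, we have $\mathbb P\{A\}+\mathbb Q\{A^c\}\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$.

We build alternative instances from $M=\lfloor n/2\rfloor$ pairs of slots. Any last unpaired slot has independent fair states. Fix $\eta\in(0,1/2)$ and $\delta\in(0,\eta/4]$. For $z=(z_1,z_2)\in\{0,1\}^2$, put $b_i=\eta+(1-2\eta)z_i$. A pair of *type* $z$ behaves as follows.

- In its first slot, all states are redrawn independently, each equal to 1 with probability $b_1$.
- A channel in state $s$ then moves to state 1 with probability $b_2-\sigma\delta(s-b_1)$.

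Every sequence of types defines an $(\eta\delta,2)$-separated instance in $\mathcal M(1/2,0)$ whose sign is $-\sigma$.

After observing $y_1$ in the first slot, the user sees 1 in the second slot with probability $b_2-\sigma\delta(y_1-b_1)$ by staying, and with probability $b_2$ by switching. Say that the user *conforms* in a pair if it makes the same choice between staying and switching as $\pi_\sigma$. On these instances, conforming loses at least $\eta\delta$.

Let $\Gamma(z,y)$ be the probability that a conforming user observes $y\in\{0,1\}^2$ in a pair of type $z$. Let $\mu$ be the law of $(Y_1,\dots,Y_{2M})$ under $\mathbf P$ and $\pi_\sigma$.

*Lemma 4:* There is an $\eta>0$, depending only on $\mathbf P$ and $N$, with the following property. For every $\delta\in(0,\eta/4]$ and every $M$, there is a probability distribution $\nu$ on sequences of types such that

$$\sum_{z^1,\dots,z^M}\nu(z^1,\dots,z^M)\prod_{i=1}^M\Gamma(z^i,y^i)=\mu(y^1,\dots,y^M)\quad\text{for all }y^1,\dots,y^M.\tag{11}$$

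*Proof:* Under $\mathbf P$ and $\pi_\sigma$, the states in list order form a Markov chain on $\{0,1\}^N$. All its transition probabilities are at least $\alpha^N$, and the observation is its first coordinate. Let $A_y(x,x')$ be the probability, starting from $x$, of observing the pair $y$ and entering the next pair in state $x'$. Then

$$\mu(y^1,\dots,y^M)=v_0A_{y^1}\cdots A_{y^M}\mathbf 1,$$

where the initial row vector $v_0$ has all entries at least $\alpha^N$.

As $\eta\to0$, the $4\times4$ matrix $\Gamma$ tends to the identity, uniformly in $\delta\le\eta/4$. For small $\eta$, define

$$A'_z=\sum_y\Gamma^{-1}(y,z)A_y,\qquad\nu(z^1,\dots,z^M)=v_0A'_{z^1}\cdots A'_{z^M}\mathbf 1.$$

Since $\sum_z\Gamma(z,y)A'_z=A_y$, identity (11) holds. Summing it over all observations shows that $\nu$ has total mass one.

It remains to show that $\nu$ is nonnegative. Let $\mathcal C$ be the set of probability vectors whose entries are all at least $\alpha^N/2$. For $v\in\mathcal C$, the vector $vA_z$ has mass at least $\alpha^{N+1}/2$. After normalization, all its entries are at least $\alpha^N$.

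Now $A'_z\to A_z$ as $\eta\to0$. Hence, for a sufficiently small $\eta$, every vector $vA'_z$ with $v\in\mathcal C$ is a positive multiple of a member of $\mathcal C$. Since $v_0\in\mathcal C$, induction gives $\nu>0$ for every $M$. □

*Remark 6:* It is classical that fluctuating rates can imitate dependence on past outcomes [20]. Lemma 4 makes the imitation exact, over any horizon, for observations that are collected adaptively.

*Proof of Theorem 4:* Fix $\eta$ from Lemma 4 and $\delta\le\eta/4$. Let $\mathbb P$ be the law of the user's history in the first $2M$ slots under $\mathbf P$. Let $\mathbb Q$ be its law when the types are drawn from $\nu$. Write $r$ for the regret on $\mathbf P$, and $D$ for the number of pairs in which the user does not conform.

Let $x(t)$ be the user's sorted belief vector under $\mathbf P$. Let $\gamma_t$ be its largest entry minus the belief of the sensed channel. All beliefs lie between $p_{01}$ and $p_{11}$, so $\gamma_t\le|\lambda|$.

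Staying after an observation $y$ gives belief $p_{01}+\lambda y$. Switching gives $p_{01}+\lambda b$ for some $b\in[\alpha,1-\alpha]$. A nonconforming choice therefore has $\gamma_t\ge\alpha|\lambda|$. Summing (7) over the slots, with $\rho=|\lambda|$ when $\lambda<0$, gives

$$\alpha|\lambda|\,\mathbb E_{\mathbb P}D\le\mathbb E_{\mathbb P}\sum_t\gamma_t\le\frac r{1-\theta}.\tag{12}$$

Next we compare the user's observations with $\mu$. Let $x^\circ(t)$ be the sorted belief vector that $\pi_\sigma$ would hold after seeing the same values $Y_1,\dots,Y_{t-1}$. Then $x^\circ_1(t)$ is the conditional probability that $Y_t=1$ under $\mu$. Put $d_t=\|x(t)-x^\circ(t)\|_1$, so that $d_1=0$.

Deleting the sensed entry of $x(t)$, instead of its first entry, changes the remaining vector by $\gamma_t$ in $\ell_1$ norm. Both updates then insert the same observed value at the same end, and apply an affine map of slope $\lambda$. Thus $d_{t+1}\le|\lambda|(d_t+\gamma_t)$. Consequently

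$$d_t+\gamma_t\le\sum_{s\le t}|\lambda|^{t-s}\gamma_s,\qquad\sum_t(d_t+\gamma_t)^2\le\frac{\sum_t\gamma_t^2}{(1-|\lambda|)^2}\le\frac{|\lambda|\sum_t\gamma_t}{(1-|\lambda|)^2}.\tag{13}$$

The belief of the sensed channel differs from $x_1^\circ(t)$ by at most $d_t+\gamma_t$. The divergence between the two Bernoulli laws is therefore at most $(d_t+\gamma_t)^2/(\alpha(1-\alpha))$.

Now fix a sequence of types. In a nonconforming pair, the probability of the observations is at least $1-2\delta/\eta\ge e^{-4\delta/\eta}$ times $\Gamma(z,y)$. By (11), the likelihood under $\mathbb Q$ of any history, apart from the policy's own action probabilities, is at least $e^{-4\delta D/\eta}\mu(Y_1,\dots,Y_{2M})$.

The action probabilities cancel in the likelihood ratio. The chain rule, together with (12) and (13), gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\left[\frac{|\lambda|}{\alpha(1-\alpha)(1-|\lambda|)^2}+\frac{4\delta}{\eta\alpha|\lambda|}\right]\frac r{1-\theta}.\tag{14}$$

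It suffices to consider a sequence of horizons along which $r=\mathcal O(\ln n)$. By (12), $\mathbb P\{D\ge M/2\}=\mathcal O(\ln n/n)$. The hypothesis on $\pi$ gives $\eta\delta\,\mathbb E_{\mathbb Q}\{M-D\}=\mathcal O(n^a)$, so $\mathbb Q\{D<M/2\}=\mathcal O(n^{a-1})$.

By Fact 2, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge(1-a-o(1))\ln n$. Combine this with (14), let $n\to\infty$, and then let $\delta\to0$. □

Without a robustness requirement, the conjectured bound is false, for an elementary reason.

*Proposition 2:* Under (1), a single policy has bounded regret on every constant matrix with positive entries and $\lambda\ge-\rho$. The bound depends on the matrix and on $N$.

*Proof:* Use epochs of $2^i$ rounds, and follow one list throughout each epoch. At its end, subtract the average of $Y_{t+1}$ over its rounds with $Y_t=0$ from the average over its rounds with $Y_t=1$. In the next epoch, follow the list that has the sign of this difference. Choose arbitrarily if the difference is zero or undefined.

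If $\lambda=0$, Lemma 3 gives the result directly, so let $\lambda\ne0$. Either list stays after one observed value and switches after the other. From round 2 on, staying has conditional mean $p_{01}+\lambda Y_t$, and switching has conditional mean $p_{01}+\lambda b$ with $b\in[\alpha,1-\alpha]$. Within an epoch, any conditional mean after a 1 minus any conditional mean after a 0 therefore has the sign of $\lambda$ and magnitude at least $\alpha|\lambda|$.

Each observed value has conditional probability at least $\alpha$. Applying Fact 1 to the two counts and the two sums shows that epoch $i$ selects the wrong sign with probability $\mathcal O(e^{-c2^i})$, for some $c=c(\mathbf P)>0$. The expected number of rounds spent on the wrong list is thus bounded, and Lemma 3 applies. □

## VI. Conclusion

For homogeneous two-state channels, learning to match the optimal sensing policy does not require stationarity. Under condition (1), the minimax regret is $\tilde\Theta(\sqrt{(K+1)n})$ for fixed $N$ and $\rho$, however the matrices vary between sign changes. When (1) fails, the optimal action can depend on future matrices through more than their signs, and linear regret is unavoidable.

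The logarithmic order conjectured in [1] is the price of robustness. On stationary channels, optimal play reveals the correlation sign at no cost. A user who allows for time variation cannot trust that evidence, and must incur regret of order $\log n$ to check it.

The exact logarithmic factor in Theorem 1, the best dependence on $N$, and the optimal constant in Theorem 4 remain open.

## REFERENCES

[1] W. Dai, Y. Gai, and B. Krishnamachari, "Online learning for multi-channel opportunistic access over unknown Markovian channels," *IEEE SECON*, 2014.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance," *IEEE Transactions on Wireless Communications*, vol. 7, no. 12, 2008.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Transactions on Information Theory*, vol. 55, no. 9, 2009.

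[4] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: a case of restless bandits with multiple plays," *Allerton Conference*, 2009.

[5] Y. Liu, M. Liu, and S. H. A. Ahmad, "Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: a unifying framework," arXiv:1309.3692.

[6] K. Wang, L. Chen, and J. Yu, "On optimality of myopic policy in multi-channel opportunistic access," *IEEE Transactions on Communications*, 2017.

[7] W. Dai, Y. Gai, B. Krishnamachari, and Q. Zhao, "The non-Bayesian restless multi-armed bandit: a case of near-logarithmic strict regret," arXiv:1109.1533.

[8] S. Filippi, O. Cappé, and A. Garivier, "Regret bounds for opportunistic channel access," arXiv:0908.0319.

[9] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *ALT*, 2012.

[10] C. Tekin and M. Liu, "Optimal adaptive learning in uncontrolled restless bandit problems," arXiv:1107.4042.

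[11] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635.

[12] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NIPS*, 2014.

[13] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "Online learning of Whittle indices for restless bandits with non-stationary transition kernels," arXiv:2506.18186.

[14] Y.-H. Hung, P.-C. Hsieh, and K. Wang, "Non-stationary restless multi-armed bandits with provable guarantee," arXiv:2508.10804.

[15] K.-T. Li, C.-C. Lin, P.-C. Hsieh, and Y.-C. Huang, "A modularized framework for piecewise-stationary restless bandits," arXiv:2604.10177.

[16] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[17] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," *COLT*, 2022.

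[18] Y. Abbasi-Yadkori, A. György, and N. Lazić, "A new look at dynamic regret for non-stationary stochastic bandits," *Journal of Machine Learning Research*, vol. 24, 2023.

[19] J. Zimmert and Y. Seldin, "Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits," *Journal of Machine Learning Research*, vol. 22, 2021.

[20] W. Feller, "On a general class of 'contagious' distributions," *Annals of Mathematical Statistics*, vol. 14, 1943.

[21] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
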